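# The largest facets of the axial three-index assignment polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure a facet of the axial 3-index assignment polytope of order $n$ by its *density*, the fraction of all assignments that lie on it. Leaving aside the nonnegativity constraints, we show that a family of facets has density $n^{-O(1)}$ if and only if it can be written with nonnegative integer coefficients and bounded right-hand side. For each fixed $d$, the facets of density at least $n^{-d}$ fall into finitely many classes. We then identify the largest of them for all sufficiently large $n$. The clique inequalities of type I come first, with density $(3n-2)/n^2$, and the lifted 5-hole inequalities second, with density $(10+o(1))/n^2$. All others have density at most $(8+o(1))/n^2$, and the bull inequalities attain this bound.

*Keywords:* three-dimensional assignment; polyhedral combinatorics; facets; vertex-facet incidences.

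## 1. Introduction and Motivation

Let $I,J,K$ be disjoint sets of $n$ elements each, and put $R=I\cup J\cup K$ and $V=I\times J\times K$. An *assignment* is a set of $n$ triples from $V$ that uses every element of $R$ once. The axial 3-index assignment problem (3AP) asks for an assignment of largest weight:

$$\max\ \sum_{t\in V}w_tx_t$$

$$\text{s.t.}\quad \sum_{t\ni v}x_t=1\qquad\forall v\in R, \tag{1.1}$$

$$x_t\in\{0,1\}\qquad\forall t\in V. \tag{1.2}$$

The convex hull $P_I$ of the feasible solutions has $(n!)^2$ vertices.

Facets of $P_I$ are customarily sorted by right-hand side. Those with right-hand side 1 or 2 have received the most attention, one example being the wall inequalities of Dokka and Spieksma [10]. However, a right-hand side changes when an equation from (1.1) is added, and it is not evident that a small one has any geometric meaning.

We therefore ask a question that does not depend on how inequalities are written: *which facets of $P_I$ contain the most vertices?* Define the *density* $\rho(F)$ of a face $F$ as the fraction of all assignments that lie on $F$. The *trivial* facets, given by $x_t\ge0$, have density $1-n^{-2}$. For the nontrivial facets we prove the following.

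- Suppose that $\tau$ elements of $R$, and no fewer, suffice to meet the support of some inequality defining $F$. Then
$$n^{-2\tau}\le\rho(F)\le\min\{(25\tau/n)^{\tau/2},\ e^{-\kappa\tau}\},$$
where $\kappa>0$ is an absolute constant (Section 3).
- Inverse-polynomial density is equivalent to having a defining inequality with nonnegative integer coefficients and bounded right-hand side. For fixed $d$, the facets of density at least $n^{-d}$ form finitely many classes (Section 4).
- For sufficiently large $n$, the two largest classes are the clique inequalities of type I and the lifted 5-hole inequalities. Every other nontrivial facet has density at most $(8+o(1))/n^2$, and the constant 8 is attained (Section 5).

These statements cover all nontrivial facets, known or not, with no assumption on their coefficients. One consequence is that, for large $n$, the linear relaxation gives the optimal value whenever more than a fraction $(3n-2)/n^2$ of the assignments is optimal. This threshold is exact.

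### 1.1. Literature

The study of $P_I$ goes back to Balas and Saltzman [1] and Euler [12]. Further classes of facets are due to Gwan and Qi [13] and Dokka and Spieksma [10]; see Qi and Sun [16] for a survey, and Dokka et al. [9] for separation. This work constructs and separates particular classes. We are not aware of an earlier bound on the number of vertices on an arbitrary nontrivial facet. For the cut polytope, the triangle facets are known to contain the most vertices; see Deza and Laurent [7]. The weights for which *all* assignments are optimal are studied by Ćustić and Klinz [5].

Several of our tools are borrowed. In Section 3.2.3 we condition on a partial assignment as in the spread approximation method of Kupavskii and Zakharov [14]. We then use self-correction in the manner of Blum et al. [2], in a form close to the direct sum tests of Dinur and Golubev [8]. The last step there is a weak version of the degree condition for perfect matchings of Daykin and Häggkvist [6]. The finiteness argument in Section 4 is in the spirit of Lovász's bound on hypergraphs that are critical for the matching number [15]. The description of inequalities by axes and single triples comes from [10].

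### 1.2. Preliminaries

Throughout, $n\ge4$. The sets $I,J,K$ are the *parts*, their elements are *indices*, and we view a triple as a subset of $R$. An *axis* is a pair of indices from different parts. A *block* is an axis or a triple. A *matching* is a family of pairwise disjoint blocks, and a *partial assignment* is a matching of triples. An assignment *extends* a matching if each block lies in one of its triples; different blocks then lie in different triples.

We often use the following observation. Any family of at most $n$ disjoint sets, each with at most one index per part, can be completed to an assignment in which they lie in different triples.

A *representation* of a facet $F$ is a valid inequality $wx\le b$ that defines $F$. Assignments on $F$ are called *tight*. To *shift* a representation is to add multiples of the equations (1.1). A *cover* of $w$ is a set $C\subseteq R$ that meets every triple with $w_t\ne0$. We use two invariants of $F$:

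- the *width* $\tau(F)$ is the least size of a cover, over all representations;
- $r(F)$ is the least right-hand side, over all representations with nonnegative integer coefficients.

Since $I$ is always a cover, $\tau(F)\le n$.

**Lemma 1.** *Let $wx\le b$ represent a nontrivial facet $F$.*

*(i) Every triple lies in a tight assignment.*

*(ii) Suppose $w\le\sum_s\lambda_sa^s$ and $b=\sum_s\lambda_sb_s$, where $\lambda_s>0$ and each $a^sx\le b_s$ is valid. Then $w=\sum_s\lambda_sa^s$, and one of the inequalities $a^sx\le b_s$ defines $F$.*

*Proof.* If $t$ lies in no tight assignment, then $F$ is contained in the proper face $\{x_t=0\}$, and so equals it. This proves (i).

In (ii), every tight $x$ satisfies $b=wx\le\sum_s\lambda_sa^sx\le b$. By (i), the two coefficient vectors agree. Also, each $a^sx\le b_s$ holds with equality on $F$. At least one of them defines a proper face, and that face is $F$. ■

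## 2. Known facet classes and their densities

A *pattern* is a finite family of blocks with positive weights, together with a right-hand side. It defines an inequality in which the coefficient of a triple is the largest weight of a block contained in it, or 0 if there is none. A *class* consists of the facets obtained from one pattern by renaming indices and parts, for any $n$.

Table 1 lists five known classes in this form. Weights equal 1 unless stated otherwise.

| Class | Blocks | RHS | Density |
|---|---|---|---|
| Clique, type I [1] | $i_1j_1,\ i_1k_1,\ j_1k_1$ | 1 | $(3n-2)/n^2$ |
| Lifted 5-hole [1] | the eight axes in $\{i_1,i_2,j_1,j_2,k_1\}$ | 2 | $\sim10/n^2$ |
| Bull [13] | the same axes except $i_2j_2$; the triple $i_1j_1k_1$ with weight 2 | 2 | $\sim8/n^2$ |
| Clique, type II [1] | $i_1j_1k_1,\ i_1j_2k_2,\ i_2j_1k_2,\ i_2j_2k_1$ | 1 | $4/n^2$ |
| Wall [10] | the same four triples; $i_3j_3,\ i_3k_1,\ i_3k_2,\ j_3k_1,\ j_3k_2$ | 2 | $\sim2/n^2$ |

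Table 1: Five classes of facets.

**Fact 2.** *([1, 10, 13]) For sufficiently large $n$, the inequalities in Table 1 define facets of $P_I$.*

**Fact 3.** *([1]) The equations (1.1) describe the affine hull of $P_I$. Every maximal family of pairwise intersecting triples either consists of all triples through one index, or is the support of a clique inequality of type I or II.*

A given triple lies in a fraction $n^{-2}$ of the assignments. This gives the two clique densities. It also shows that all five classes have density $O(1/n)$, so they are nontrivial. The other three densities follow from Lemma 6 below, by counting pairs of disjoint axes and triples of weight 2.

## 3. Density and width

### 3.1. Reduced representations and skeletons

Call a representation *reduced* if $w\ge0$ and every index lies in a triple of weight 0. Any representation with cover $C$ can be shifted to a reduced one with the same cover. First add large multiples of the equations of the indices in $C$, so that $w\ge0$. Then, for one index after another, subtract the largest multiple of its equation that keeps $w\ge0$.

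Given a reduced representation, write $w(t)=w_t$ for a triple, and put
$$w(e)=\min\{w_t:t\supset e\}$$
for an axis $e$. The weight of a matching is the sum of the weights of its blocks. An axis is *essential* if its weight is positive. A triple is *essential* if it is strictly heavier than each of its three axes. Thus every positive triple contains an essential block of the same weight.

A *skeleton* is a matching of essential blocks with total weight $b$.

**Lemma 4.** *Let $wx\le b$ be a reduced representation of a nontrivial facet, with a cover $C$ of size $\sigma<n$.*

*(i) Every positive block meets $C$, and every matching has weight at most $b$.*

*(ii) An assignment is tight if and only if it extends a skeleton.*

*(iii) Every skeleton meets every positive block.*

*(iv) For each index $v$ there is a skeleton $N_v$ that avoids $v$. It covers every $u$ for which $vu$ is a positive axis.*

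*(v) Each index lies in at most $2\sigma$ essential axes and at most $2\sigma^2$ essential triples.*

*Proof.* (i) As $\sigma<n$, an axis that avoids $C$ lies in a triple that avoids $C$, so it has weight 0. A matching therefore has at most $\sigma$ positive blocks. Completing them to an assignment does not decrease the weight.

(ii) An assignment that extends a skeleton has weight at least $b$. Conversely, take a tight assignment, delete its triples of weight 0, and replace each other triple by an essential block of the same weight inside it.

(iii) This follows from (i).

(iv) By Lemma 1, a triple of weight 0 through $v$ lies in a tight assignment. The skeleton constructed from it in (ii) avoids $v$. Now apply (iii).

(v) The skeleton $N_v$ has at most $2\sigma$ indices outside the part of $v$, and each positive block through $v$ contains one of them. So it suffices to show that an axis $e$ lies in at most $\sigma$ essential triples.

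Choose $t_0\supset e$ with $w(t_0)=w(e)$, and a tight assignment containing $t_0$. Let $N$ consist of its other positive triples. At most $\sigma$ triples containing $e$ meet $N$. Every other triple $t\supset e$ has $w(t)\le b-w(N)=w(e)$, and is not essential. ■

The *rank* $h(N)$ of a matching $N$ is its number of axes plus twice its number of triples. Let $\pi(N)$ be the probability that a uniformly random assignment extends $N$.

Suppose $N$ has $s<n$ blocks, $a$ of which are axes. There are between $(n-s)^a$ and $n^a$ ways to enlarge its blocks to $s$ disjoint triples. Each resulting partial assignment occurs with probability $((n-s)!/n!)^2$. Since $h(N)=2s-a$, we get

$$(1-s/n)^{s}\,n^{-h(N)}\le\pi(N)\le(1-s/n)^{-2s}\,n^{-h(N)}. \tag{3.3}$$

### 3.2. Width controls density

**Theorem 5.** *There is an absolute constant $\kappa>0$ such that every nontrivial facet $F$ of $P_I$, of width $\tau$, satisfies*

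$$\rho(F)\ge n^{-2\tau}, \tag{3.4}$$

$$\rho(F)\le(25\tau/n)^{\tau/2}, \tag{3.5}$$

$$\rho(F)\le e^{-\kappa\tau}. \tag{3.6}$$

*Proof.* The first two bounds come from counting. Bound (3.5) says nothing when $\tau\ge n/25$, so the main task is (3.6), which rules out large facets of large width.

#### 3.2.1. Proving (3.4)

Take a reduced representation with a cover $C$ of size $\tau$. A tight assignment has at most $\tau$ positive triples, and every assignment containing these is tight.

#### 3.2.2. Proving (3.5)

We keep this representation, and may assume $\tau\le n/25$. By Lemma 4(iii), the indices of a skeleton $N$ form a cover. There are at most $2h(N)$ of them, so $h(N)\ge\tau/2$. Moreover, $N$ has at most $\min\{\tau,h(N)\}$ blocks, so (3.3) gives $\pi(N)\le(2/n)^{h(N)}$.

A skeleton can be specified by choosing, for each index of $C$, either nothing or one essential block through it. By Lemma 4(ii) and (v),

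$$\rho(F)\le\sum_N\Big(\frac{4\tau}{n}\Big)^{h(N)}(2\tau)^{-h(N)}
\le\Big(\frac{4\tau}{n}\Big)^{\tau/2}\Big(1+\frac{2\tau}{2\tau}+\frac{2\tau^2}{4\tau^2}\Big)^{\tau}
=\Big(\frac{25\tau}{n}\Big)^{\tau/2}.$$

#### 3.2.3. Proving (3.6)

There are finitely many facets with $n<2\cdot10^5$, each of density below 1. We may therefore assume $n\ge2\cdot10^5$. Let $wx\le b$ be any representation of $F$, and put $\eta=10^{-5}$ and $\gamma=10^{-3}$.

For a partial assignment $S$, let $\rho_S$ be the fraction of the assignments containing $S$ that are tight. Choose $S$ to maximize $\rho_S(1+\eta)^{-|S|}$. Comparison with the empty set gives $\rho(F)\le(1+\eta)^{-|S|}$. Hence it is enough to prove that $\tau\le6|S|$. This is clear if $|S|>n/6$, so assume $|S|\le n/6$.

Let $C$ be the set of indices used by $S$. The triples avoiding $C$ form a cube $V'$ of order $m=n-|S|\ge10^5$. We show in four steps that $C$ is a cover of a shift of $w$.

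**Step 1: most small partial assignments occur in tight assignments.** Call a partial assignment $N\subseteq V'$ *good* if $S\cup N$ lies in a tight assignment. A good $N$ has maximum weight among the partial assignments on the same indices.

For a set $X$ of $\ell\in\{2,3\}$ indices outside $C$, let $\mathcal N(X)$ be the family of partial assignments in $V'$ that consist of $\ell$ triples, each containing one index of $X$. We claim that

$$\text{all but a fraction }10^{-4}\text{ of the members of }\mathcal N(X)\text{ are good.} \tag{3.7}$$

Put $\mu=((m-\ell)!/m!)^2$. An assignment of $V'$ contains at most one member of $\mathcal N(X)$, so $\mu|\mathcal N(X)|\le1$.

Let $M$ be uniform among the tight assignments containing $S$. By the choice of $S$, each $N\in\mathcal N(X)$ satisfies
$$\Pr[N\subseteq M]=\mu\,\rho_{S\cup N}/\rho_S\le(1+\eta)^3/|\mathcal N(X)|.$$
In the same way, a given triple of $V'$ lies in $M$ with probability at most $(1+\eta)/m^2$. Thus the probability that two indices of $X$ share a triple of $M$ is at most $3(1+\eta)/m$. If this does not happen, then $M$ contains a member of $\mathcal N(X)$, which is good. So the fraction of good members is at least
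$$\big(1-3(1+\eta)/m\big)(1+\eta)^{-3}\ge1-10^{-4}.$$

**Step 2: after a shift, $w$ vanishes on most triples through each index.** Fix $v\notin C$. Choose independently a uniform triple $t\in V'$ through $v$ and a uniform triple $t'\in V'$. We claim that, with probability at least $1-\gamma$,

$$w_t+w_{t'}\text{ is unchanged by interchanging the indices of }t,t'\text{ in any one part.} \tag{3.8}$$

The two triples meet with probability at most $3/m$. Given that they are disjoint, $\{t,t'\}$ is uniform among the two-triple partial assignments that cover $v$, and so is the result of each of the three interchanges. These partial assignments are partitioned into the families $\mathcal N(\{v,v'\})$, with $v'$ in the part of $v$. By (3.7), all four are good except with probability at most $4\cdot10^{-4}$. If all four are good, their weights are equal. This proves the claim. By averaging over $v$, it also holds when $t$ is uniform in $V'$.

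Now choose indices $i,i_0,i_1,j,j_0,k,k_0$ outside $C$, uniformly and independently in their parts. Apply (3.8) to the first indices of $ijk$ and $i_0j_0k_0$, and to the second indices of $i_0jk$ and $i_1j_0k_0$. With probability at least $1-2\gamma$,

$$w_{ijk}=(w_{ij_0k_0}-w_{i_0j_0k_0})+(w_{i_1jk_0}-w_{i_1j_0k_0})+w_{i_0j_0k}.$$

Fix $i_0,i_1,j_0,k_0$ so that this probability remains at least $1-2\gamma$. The three terms on the right depend only on $i$, on $j$ and on $k$, respectively. After a shift, $w$ is therefore nonzero on at most a fraction $2\gamma$ of $V'$.

Next fix $i\notin C$, and choose $j,k,i',j',k'$ outside $C$ at random. With probability at least $1-5\gamma$, we have both
$$w_{ijk}+w_{i'j'k'}=w_{i'jk}+w_{ij'k'}\quad\text{and}\quad w_{i'j'k'}=w_{i'jk}=0,$$
and hence $w_{ijk}=w_{ij'k'}$. So $w$ takes a single value $y_i$ on at least a fraction $1-5\gamma$ of the triples of $V'$ through $i$. Define $y_j$ and $y_k$ likewise.

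In each part of $V'$, the fraction of indices with $y_v\ne0$ is at most $2\gamma/(1-5\gamma)\le3\gamma$. Subtract $y_v$ times the equation of $v$, for every $v\notin C$. Since $5\gamma+3\gamma+3\gamma=11\gamma$,

$$\text{each index lies in at most }11\gamma m^2\text{ triples of }V'\text{ with nonzero weight.} \tag{3.9}$$

**Step 3: $w\le0$ on $V'$.** Fix $ijk\in V'$, and choose $i_1,i_2,j_1,j_2,k_1,k_2$ outside $C$ at random. Consider
$$N=\{ij_1k_1,\ i_1jk_2,\ i_2j_2k\},\qquad N'=\{ijk,\ i_1j_1k_1,\ i_2j_2k_2\}.$$
Given that the nine indices are distinct, $N$ is uniform in $\mathcal N(\{i,j,k\})$. By (3.7) and (3.9), with probability at least $1-9/m-10^{-4}-55\gamma>0$, the indices are distinct, $N$ is good, and the five triples other than $ijk$ have weight 0. Then $w_{ijk}=w(N')\le w(N)=0$.

**Step 4: $w=0$ on $V'$.** We first show that every subcube of $V'$ of order $m'\ge m/2$ has an assignment consisting of triples of weight 0. Take an assignment of the subcube with the fewest nonzero triples, and suppose that $ijk$ is one of them. For any ordered pair $i_1j_1k_1,\ i_2j_2k_2$ of its other triples, we may replace these three triples by
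$$ij_1k_2,\qquad i_2jk_1,\qquad i_1j_2k.$$
Each new triple determines the ordered pair. By (3.9), at most $33\gamma m^2<(m'-1)(m'-2)$ pairs produce a nonzero triple. So some replacement lowers the number of nonzero triples, a contradiction.

Let $a$ be obtained from $w$ by setting all coefficients on $V'$ to 0. By Step 3, $a\ge w$. Given any assignment $M$, keep its at most $3|S|$ triples that meet $C$. The remaining indices form a subcube of $V'$ of order at least $n/2$, which we reassign using triples of weight 0. The new assignment $M'$ satisfies $a(M)=w(M')\le b$.

Thus $ax\le b$ is valid, and Lemma 1(ii) gives $w=a$. Hence $C$ is a cover and $\tau\le3|S|$. ■

## 4. Large facets and small right-hand sides

For bounded width, the density can be read off from the skeletons.

**Lemma 6.** *In the setting of Lemma 4, let $h$ be the least rank of a skeleton, and let $\alpha$ be the number of skeletons of rank $h$. Then the density of the facet is*
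$$\big(\alpha+O(1/n)\big)\,n^{-h},$$
*where the implied constant depends only on $\sigma$.*

*Proof.* By Lemma 4, the numbers of essential blocks and of skeletons are bounded in terms of $\sigma$. In view of (3.3), it suffices to show that a random assignment extends two different skeletons with probability $O(n^{-h-1})$.

Let $M$ extend skeletons $N\ne N'$. As $w(M)=w(N)=w(N')$, each positive triple of $M$ contains exactly one block of each skeleton, and these blocks have the same weight as the triple. Hence some $t\in M$ contains different blocks $B\in N$ and $B'\in N'$ of equal weight. An essential triple is heavier than its axes, so $B$ and $B'$ are axes and $t=B\cup B'$.

Thus $M$ extends $(N\setminus\{B\})\cup\{t\}$. This is one of boundedly many matchings of rank at least $h+1$, and (3.3) applies. ■

**Lemma 7.** *If $F$ is a nontrivial facet of width $\tau$ and $n\ge12\tau^3$, then $F$ is defined by a pattern with at most $4\tau^3$ blocks, integer weights, and right-hand side at most $\tau^{2\tau^3}$.*

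*Proof.* Take a reduced representation with a cover of size $\tau$, scaled so that $b=1$. Lemma 4(iv) shows that $\tau\ge2$. The essential blocks form a pattern defining $F$, and there are at most $\tau(2\tau+2\tau^2)\le4\tau^3$ of them.

Consider the following system, with one unknown $u(B)$ for each essential block:

$$u(N)=1\ \text{ for each skeleton }N,\qquad u(B)=u(B')\ \text{ whenever }w(B)=w(B'). \tag{4.10}$$

We claim that $w$ is its only solution. Given a solution $u$, put $u_t=0$ if $w_t=0$. Otherwise put $u_t=u(B)$, where $B$ is an essential block with $w(B)=w_t$. Then $ux=1$ on $F$. Since $F$ is a facet, there is a $\lambda$ with $ux-1=\lambda(wx-1)$ on $P_I$.

Let $W$ be the union of the essential blocks, so that $|W|\le n$. Complete the singletons of $W$ to an assignment in which they lie in different triples. All its triples have weight 0, so $\lambda=1$. For an essential block $B$, do the same with $B$ and the singletons of $W\setminus B$. This gives $u(B)=w(B)$, as claimed.

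Choose a nonsingular square subsystem of (4.10). Each row has at most $\tau$ nonzero entries, all $\pm1$. By Hadamard's inequality, the absolute value $D$ of its determinant is at most $\tau^{2\tau^3}$. By Cramer's rule, $Dw$ is integral. ■

**Theorem 8.** *Let $F$ be a nontrivial facet of $P_I$.*

*(i) We have $\rho(F)\ge n^{-2r(F)}$.*

*(ii) For every integer $d\ge1$ there is an $n_d$ such that, if $n\ge n_d$ and $\rho(F)\ge n^{-d}$, then*
$$\tau(F)\le2d\qquad\text{and}\qquad r(F)\le(2d)^{16d^3}.$$

*Moreover, for each $d$, the nontrivial facets of density at least $n^{-d}$, over all $n$, belong to finitely many classes.*

*Proof.* For (i), take a representation that attains $r(F)$. A tight assignment has at most $r(F)$ positive triples, and every assignment containing these is tight.

For (ii), bound (3.6) gives $\tau\le(d/\kappa)\ln n$. Bound (3.5) then gives
$$\tau\le\frac{2d\ln n}{\ln(n/(25\tau))}=2d+o(1).$$
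So $\tau\le2d$ for large $n$, and Lemma 7 applies.

Up to renaming, only finitely many patterns satisfy the bounds of Lemma 7 with $\tau\le2d$. The values $n<n_d$ contribute finitely many further facets. ■

## 5. The largest facets

**Theorem 9.** *Let $n$ be sufficiently large, and let $F$ be a nontrivial facet of $P_I$. Then one of the following holds, with absolute implied constants:*

*(i) $F$ is defined by a clique inequality of type I, and $\rho(F)=(3n-2)/n^2$;*

*(ii) $F$ is defined by a lifted 5-hole inequality, and $\rho(F)=10/n^2+O(n^{-3})$;*

*(iii) $\rho(F)\le8/n^2+O(n^{-3})$.*

*The bull inequalities attain the bound in (iii).*

The proof takes up Sections 5.1–5.3 and uses two classical results.

**Fact 10.** *(A special case of the description of stable set polytopes of perfect graphs [3].) Suppose the vertices of a graph can be partitioned into two cliques. Then every nonnegative vertex weighting is at most a nonnegative combination of incidence vectors of cliques, with multipliers summing to the maximum weight of a stable set.*

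**Fact 11.** *([4, 11]) The maximum weight of a matching in a graph equals the minimum of $\sum_vy_v+\sum_Uz_U(|U|-1)/2$ over all $y,z\ge0$ with*
$$\sum_{v\in e}y_v+\sum_{U\supseteq e}z_U\ge w(e)\quad\text{for every edge }e.$$
*Here $U$ ranges over the odd vertex sets of size at least 3. The minimum is attained with the sets in the support of $z$ pairwise disjoint or nested.*

The densities of the named classes are given by Section 2 and Lemma 6. We may thus assume that $F$ is not defined by a clique inequality of either type, and that $\rho(F)\ge n^{-2}$. By Theorem 8, $F$ has a reduced representation $wx\le1$ with a cover of size at most 4. We fix this representation.

### 5.1. Skeletons of rank at most 2

**Lemma 12.** *The positive triples cannot be split into two families, each of which is pairwise intersecting.*

*Proof.* Otherwise, apply Fact 10 to the intersection graph of the positive triples, and enlarge each clique to a maximal intersecting family in $V$. By Fact 3 and Lemma 1(ii), $F$ is then defined by a clique inequality. ■

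In particular, no two indices form a cover. By Lemma 4(iii), no skeleton has rank 1. A skeleton of rank 2 is either a triple of weight 1 or a *tight pair*, by which we mean two disjoint positive axes of total weight 1.

Let $q$ be the number of triples of weight 1, and $p$ the number of tight pairs. By Lemma 6, it remains to show that $p+q\le8$ unless $F$ is defined by a lifted 5-hole inequality.

**Lemma 13.** *If $q\ge2$, then $p+q\le7$.*

*Proof.* Two triples of weight 1 must meet. If they shared two indices, these would form a cover, since no triple contains both remaining indices. So any two of them share exactly one index. Let $ij_1k_1$ and $ij_2k_2$ have weight 1. Every positive block avoiding $i$ then contains $j_1k_2$ or $j_2k_1$.

Suppose there is a third triple of weight 1. If it contains $i$, it avoids $j_1,j_2,k_1,k_2$, and so $\{i\}$ is a cover, which is impossible. Otherwise we may write it as $i'j_1k_2$. Then every positive triple other than $i'j_2k_1$ contains two of $i,j_1,k_2$, contrary to Lemma 12. Hence $q=2$.

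The indices of $N_i$ in $J\cup K$ are among $j_1,j_2,k_1,k_2$. By Lemma 4(iv), every positive axis therefore lies in $\{i,j_1,k_2\}$ or in $\{i,j_2,k_1\}$. These six axes form five disjoint pairs, so $p\le5$. ■

From now on we may assume that $q\le1$ and $p\ge8$. Let $G$ be the graph formed by the axes that occur in tight pairs. By Lemma 4(i), the tight pairs are maximum weight matchings of $G$.

Take $y,z$ as in Fact 11, and put $Y=\{v:y_v>0\}$. Call $U$ *active* if $z_U>0$. We may assume that every active 3-set is a triangle of $G$. Otherwise its edges share a vertex $v$, and we can transfer $z_U$ to $y_v$.

By complementary slackness,

$$w(e)=\sum_{v\in e}y_v+\sum_{U\supseteq e}z_U\qquad\text{for every edge }e\text{ of }G. \tag{5.11}$$

Also, every tight pair covers $Y$ and has $(|U|-1)/2$ edges in each active set $U$. Active sets thus have size 3 or 5.

### 5.2. Case 1: $G$ has at most five vertices

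Four indices carry at most three pairs of disjoint axes. Five indices, at least three of which lie in one part, carry at most six. So we may take the vertex set of $G$ to be $U=\{i_1,i_2,j_1,j_2,k_1\}$.

The eight axes in $U$ form a wheel $H$ with hub $k_1$, which has ten pairs of disjoint edges. Each rim edge lies in three of these pairs, and each spoke in two. Each vertex is missed by exactly two pairs. For each triangle, exactly seven pairs have an edge in it.

Since $p\ge8$, the graph $G$ contains the rim and at least three spokes, no triangle is active, and $|Y|\le1$. Choose $v\in U$ with $Y\subseteq\{v\}$. Then $2z_U+y_v=1$, and (5.11) reads
$$w(e)=z_U+y_v[v\in e],$$
where $[\cdot]$ denotes an indicator. If $y_v>0$, the tight pairs are exactly the eight pairs that cover $v$. Every edge of $H$ lies in one of them, so in that case $G=H$.

Let $t$ be any triple. We choose a matching of $G$ that avoids $t$, as follows.

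- If $t\cap U=\emptyset$, take any tight pair.
- If $|t\cap U|=1$, take a perfect matching of $U\setminus t$. The rim and any three spokes contain one.
- If $|t\cap U|=2$ and $y_v>0$, take an edge that forms a tight pair with $t\cap U$.
- In all other cases, take a rim edge that avoids $t$.

Whenever $y_v>0$ and $v\notin t$, the chosen matching covers $v$. Adding $t$ to it and applying Lemma 4(i), we get
$$w_t\le z_U\,[\,|t\cap U|\ge2\,]+y_v\,[v\in t].$$
The right side consists of the coefficients of $z_U$ times a lifted 5-hole inequality plus $y_v$ times the equation of $v$. By Lemma 1(ii), that lifted 5-hole inequality defines $F$.

### 5.3. Case 2: $G$ has at least six vertices

No 5-set is active, as it would contain every tight pair. So the active sets are disjoint triangles, and there are at most two of them. Let $Z\supseteq Y$ be the set of vertices covered by all tight pairs.

We repeatedly use the fact that a block contains at most two neighbours of any vertex $v$, since these lie outside the part of $v$.

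#### 5.3.1. Subcase A: $|Z|\ge3$

Choose $X=\{v_1,v_2,v_3\}\subseteq Z$. Every tight pair consists of an edge $v_su$ with $u\notin X$ and the edge $X\setminus\{v_s\}$. Let $L_s$ be the set of vertices $u$ that occur in this way with $v_s$. Then $p=|L_1|+|L_2|+|L_3|$.

If some positive block avoids $X$, it contains every $L_s$ by Lemma 4(iii). Then $|L_s|\le2$ and $p\le6$.

Otherwise, each block of $N_{v_s}$ contains one of the other two vertices of $X$, and these blocks cover $L_s$. Such a block contains at most one element of $L_s$ if that vertex lies outside the part of $v_s$, and at most two in any case. If $X$ meets all three parts, then $|L_s|\le2$ for each $s$. If not, we may assume that $v_1,v_2$ lie in one part and $v_3$ in another, since $X$ contains an edge. Then $L_3=\emptyset$ and $|L_1|,|L_2|\le3$.

In all cases $p\le6$, a contradiction.

#### 5.3.2. Subcase B: $|Z|\le2$ and no triangle is active

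By (5.11), every edge meets $Y$. Hence $Y=\{c,c'\}$, and every tight pair has the form $\{cu,c'u'\}$. Let $L$ and $L'$ be the neighbourhoods of $c$ and $c'$, with $|L|\le|L'|$. By (5.11), every choice of distinct $u\in L$ and $u'\in L'$ gives a tight pair, so
$$p=|L||L'|-|L\cap L'|.$$

By Lemma 12, some positive block avoids $c$ and $c'$. By Lemma 4(iii), each such block $g$ satisfies one of the following: $L\subseteq g$, or $L'\subseteq g$, or $L\setminus g=L'\setminus g$ is a single vertex.

Suppose $|L'|\le3$. Then $p\ge8$ forces $|L|=|L'|=3$, so the third alternative holds. The two-element sets $L\cap g$ and $L'\cap g$ also intersect. Hence $|L\cap L'|\ge2$ and $p\le7$.

Suppose $|L'|\ge4$. Then every such $g$ contains $L$. So $N_{c'}$ has at most two blocks: one through $c$, and one block $g\supseteq L$. As they cover $L'$, we have $|L'|=4$ and $|L'\cap g|=2$. Either $|L|=1$, or $|L|=2$ and $L$ meets $L'$. Again $p\le7$.

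Both possibilities contradict $p\ge8$.

#### 5.3.3. Subcase C: $|Z|\le2$ and a triangle $T$ is active

Suppose a second triangle $T'$ is active. Then every tight pair has one edge in each triangle. Each vertex is missed by a tight pair containing the opposite edge, so $Y=\emptyset$. By (5.11), all nine such pairs are tight. Every positive triple then has two indices in $T$ or two in $T'$, contrary to Lemma 12.

So $T$ is the only active set, and every edge not contained in $T$ meets $Y$. If $Y\subseteq T$, then for each $v\in T$ a partner of the edge $T\setminus\{v\}$ can meet $Y$ only in $v$. This gives $Y=T$, contrary to $|Z|\le2$.

Hence there is a vertex $c\in Y\setminus T$, and every tight pair consists of an edge of $T$ and an edge at $c$. Let $L$ be the set of neighbours of $c$ outside $T$. As $G$ has at least six vertices, $|L|\ge2$, and therefore $L\cap Y=\emptyset$. The vertex $c$ has at most two neighbours in $T$, and each of these accounts for one tight pair.

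*Suppose $Y=\{c,v\}$ with $v\in T$.* The only partner of $T\setminus\{v\}$ is $cv$. So $c$ and $v$ lie in different parts, and $p\le2|L|+2$. Thus $|L|\ge3$. By (5.11), each of the two edges of $T$ at $v$ forms a tight pair with every $cu$, $u\in L$.

A positive block that avoids $c$ also avoids some $u\in L$. It must therefore meet both edges of $T$ at $v$, so it contains $v$ or $T\setminus\{v\}$. Consequently, $N_c$ has at most two blocks, each containing at most one element of $L$. This contradicts Lemma 4(iv).

*Suppose $Y=\{c\}$.* Every edge of $T$ now forms a tight pair with every $cu$, $u\in L$. By Lemma 12, some positive triple $g$ avoids $c$ and has at most one index in $T$. It avoids an edge of $T$, so it contains $L$. Thus $|L|=2$ and $p\le3\cdot2+2=8$.

Write $T=\{i,j,k\}$, and assume without loss of generality that $c\in I$. A triple of weight 1 meets every edge of $G$, so it contains two vertices of $T$ as well as $c$. It can only be $cjk$. But the indices of $g$ in $J\cup K$ are the two elements of $L$, so $g$ is disjoint from $cjk$. Hence $q=0$ and $p+q\le8$.

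This completes the proof of Theorem 9. ■

### 5.4. Instances with many optimal solutions

**Corollary 14.** *Fix an integer $d\ge1$, and let $n$ be sufficiently large. Consider a 3AP instance with arbitrary real weights in which a fraction $\theta$ of the assignments is optimal. Its optimal value equals that of*

*(i) the linear relaxation, if $\theta>(3n-2)/n^2$;*

*(ii) the relaxation with all clique inequalities of type I and all lifted 5-hole inequalities added, if $\theta\ge9/n^2$;*

*(iii) the relaxation with the finitely many classes of Theorem 8 added, if $\theta\ge n^{-d}$.*

*The strict inequality in (i) is necessary.*

*Proof.* Take a point in the relative interior of the optimal face. It remains optimal if we drop every facet inequality that it satisfies strictly, keeping the equations (1.1), which describe the affine hull by Fact 3. The remaining facets contain the optimal face, so each has density at least $\theta$. Now apply Theorems 8 and 9.

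For the last statement, maximize the left side of the clique inequality of type I in Table 1. The optimal value is 1, and $\theta=(3n-2)/n^2$. Give the value $\frac12$ to each of $i_1j_1k_2$, $i_1j_2k_1$, $i_2j_1k_1$ and $i_2j_2k_2$, and assign the other indices integrally. This point is feasible for the relaxation and has value $\frac32$. ■

## 6. Conclusion

Among the nontrivial facets of $P_I$, those with bounded $r(F)$ are exactly those containing an inverse-polynomial fraction of the vertices. For large $n$, the two largest classes were already found by Balas and Saltzman, and the wall inequalities have the same order of density as the second of them.

The values of $n$ required by our proofs are very large, and we have not tried to reduce them. We do not know whether the clique inequalities of type I give the largest nontrivial facets for every $n\ge4$. It also remains open to write down the list, finite by Theorem 8, of all classes whose density has order $n^{-2}$.
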